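\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\T}{^{\top}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\title{A Hybrid Observer for Inertial Navigation Using Unlabeled Landmarks: Global Exponential Stability Under a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper addresses the estimation of attitude, position, linear velocity, gyro bias and accelerometer bias from measurements of mapped landmarks, when the sensor does not report which landmark produced which measurement. The visible landmarks may change, and the map may be symmetric. We assume that three non-collinear landmarks are visible at each time, that there are no false detections, and that the position and the linear and angular velocities are bounded. A hybrid observer is proposed. Without noise, it resets its estimates finitely often and converges exponentially, from any initial guess, to a trajectory that asymptotically explains the data. Under an explicit condition on the map, gravity and the motion, it is uniformly globally exponentially stable about the true state, and input-to-state stable provided that the landmark noise stays below a level set by the map. The condition is also necessary for any observer that is exact when correctly initialized and is uniformly robustly stable. It always holds for labeled landmarks.
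\end{abstract}

\section{Introduction}
Autonomous vehicles without satellite positioning commonly navigate by combining an inertial measurement unit (IMU) with body-frame measurements of mapped landmarks. For this problem, the invariant extended Kalman filter on $SE_2(3)$ is locally stable \cite{barrau}. Wang and Tayebi \cite{WT} obtained global results by adding a reset mechanism to a geometric observer. Their most general result, \cite[Theorem 5]{WT}, covers biases in both the gyro and the accelerometer. It gives exponential convergence with constants that depend on the initial error, assuming that the state, the angular velocity and its derivative are bounded.

Later work has treated intermittent measurements \cite{WT2} and bearing measurements \cite{WBT}. Given pose measurements and a bounded angular velocity, Shanbhag and Chang \cite{SC} proved global exponential convergence with both biases, using observers in the ambient matrix space. Liu and Shen \cite{LS} obtained global results for a class of systems on groups, which become semi-global when a gyro bias is estimated. A recent account of the field is \cite{berkane}.

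All these designs take the \emph{data association} as given: each measurement arrives with the index of its landmark. Reflectors, lights and corners often look alike, however, and are often installed in regular patterns. Several poses then fit the same measurements exactly, and convergence for a given association says nothing about convergence to the true state. Indistinguishable landmarks have been handled by set-membership methods \cite{dimarco,rohou} and by keeping multiple hypotheses, an approach that goes back to \cite{reid}. The need to move in order to localize in a self-similar environment was studied in \cite{dudek}. We are not aware of a globally stable observer for inertial navigation with unknown association, or of a characterization of when one exists.

In this work, we remove the assumption of known association from \cite[Theorem 5]{WT}. We keep its assumptions of three non-collinear visible landmarks and of bounded state and angular velocity, and we exclude false detections. The contributions are the following.
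1) We design a hybrid observer with one navigation filter and $n+O(1)$ real states for a map of $n$ landmarks, however many associations are possible. It uses no Riccati equation and no knowledge of the bounds on the motion.
2) Without noise and without any excitation, we prove that the resets stop and that the estimates converge exponentially to the true trajectory or to an asymptotically indistinguishable copy (Theorem~\ref{thm:1}).
3) Under an explicit condition (Assumption~\ref{as:3}), we prove uniform global exponential stability, together with input-to-state stability for IMU noise of any size and small landmark noise (Theorem~\ref{thm:2}).
4) We prove that this condition is necessary for every exact and robust observer, in the sense of Definition~\ref{def:obs} (Theorem~\ref{thm:3}).

Several ingredients are borrowed. Resetting by a finite set of group elements comes from \cite{WT}. The attitude and gyro-bias filter is that of \cite{chang,SC}, and the translational filter is an adaptive observer of the type in \cite{zhang}. The pose memory adapts the path-lifting mechanism of \cite{mayhew}. Scoring hypotheses from a shared Gram matrix and switching with hysteresis are ideas from supervisory control \cite{MMG,morse}; see \cite{chong} for their use in observers. What is new is the condition, its necessity, and a reset map that changes the association without disturbing the filter errors or losing the evidence already collected.

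Section~\ref{sec:pre} states the model and Section~\ref{sec:design} constructs the observer. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:ex} applies them to particular maps. The proofs are in the Appendix.

\section{Preliminary Material}\label{sec:pre}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{tr}(A\T B)$. The matrix $u^\times$ represents the cross product with $u\in\R^3$. The map $\psi$ is defined by $\psi(A)^\times=(A-A\T)/2$, so that $\langle A,u^\times\rangle=2u\T\psi(A)$. An element $T=(S_T,s_T)$ of $SE(3)$ acts by $Tx=S_Tx+s_T$, and $I$ denotes the identity. A signal is \emph{piecewise continuous} if it is right-continuous, has left limits, and has finitely many discontinuities in each bounded interval.

\subsection{Hybrid Systems Framework}
The observer combines flows and jumps as in \cite{goebel}, and it jumps whenever its jump condition holds. We will show that at most one jump occurs at any instant. Solutions are therefore written as right-continuous functions of ordinary time. Initial values are those before a possible jump at $t=0$. In a jump map, $x$ and $x^+$ are the values before and after the jump.

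\subsection{Kinematics and Measurements}
The attitude $R\in SO(3)$, position $p$ and velocity $v$ satisfy
\begin{equation}
\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=\g+Ra, \label{eq:kin}
\end{equation}
where $\g$ is gravity. We write $Z=(R,p)\in SE(3)$. The IMU provides
\begin{equation}
\omega_y=\omega+b_\omega+\eta_\omega,\qquad a_y=a+b_a+\eta_a,
\end{equation}
with noises $\eta_\omega,\eta_a$ and unknown constant biases $b_\omega\in\R^3$, $b_a\in\B$. The set $\B\subseteq\R^3$ is known, nonempty, closed and convex. The choice $\B=\R^3$ expresses no prior knowledge, and $\B=\{0\}$ an unbiased accelerometer.

The map consists of known distinct points $p_1,\dots,p_n$, each with a known \emph{class}. Landmarks of the same class look identical. Let $\V(t)\subseteq\{1,\dots,n\}$ be the unknown set of visible landmarks. The \emph{scan} at time $t$ is the unordered list of the \emph{returns}
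\begin{equation}
y_i=R\T(p_i-p)+\eta_i,\qquad i\in\V(t), \label{eq:y}
\end{equation}
each tagged with its class but not with its index. With a single class the landmarks are fully anonymous. With $n$ classes, constant $\V$ and no noise, we recover the model of \cite{WT}. The signals $\omega$, $a$, $\V$ and the noises are piecewise continuous. We set
\begin{equation*}
\varepsilon=\Big(\sum_{i\in\V}|\eta_i|^2\Big)^{1/2},\qquad
\nu=|\eta_\omega|+|\eta_a|+(1+|a|)\varepsilon .
\end{equation*}
A \emph{motion} consists of a solution of \eqref{eq:kin}, its inputs, the biases and the signal $\V$.

\begin{assum}\label{as:1}
Each set $\V(t)$ contains three non-collinear landmarks.
\end{assum}
\begin{assum}\label{as:2}
There is $\varrho>0$, unknown to the observer, such that $|p|,|v|,|\omega|\le\varrho$ at all times.
\end{assum}

With $\tilde b_\omega=\hat b_\omega-b_\omega$ and $\tilde b_a=\hat b_a-b_a$, the estimation error is
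\begin{equation*}
E=\|R-\hat R\|+|p-\hat p|+|v-\hat v|+|\tilde b_\omega|+|\tilde b_a| .
\end{equation*}
Under Assumption~\ref{as:2}, it is equivalent, up to constant factors, to the right-invariant error used in \cite{WT}.

\section{Hybrid Observer Design Using Unlabeled Landmarks}\label{sec:design}
\subsection{Pose Fixes and Undesired Trajectories}
We say that $U\in SE(3)$ \emph{carries} $i$ to $j$ if $Up_i=p_j$ and the two landmarks have the same class. Let $\Gamma(\V)$ be the set of those $U$ that carry every $i\in\V$ to some landmark. Let $\Gamma$ be the union of the sets $\Gamma(\V)$ over all $\V$ containing three non-collinear landmarks. A rigid motion is determined by its values at three non-collinear points, so $\Gamma$ has at most $n^6$ elements and can be computed from the map. It contains $I$ and is closed under inversion, but it need not be a group.

For $U\in\Gamma(\V)$, the poses $Z$ and $UZ$ produce the same returns. Whether the accelerometer can tell them apart depends on
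\begin{equation}
f_{U,\beta}(t)=R(t)(\beta-b_a)+\g-S_U\T\g,\qquad \beta\in\B . \label{eq:f}
\end{equation}
Indeed, the trajectory $(S_UR,Up,S_Uv)$ solves \eqref{eq:kin} with inputs $\omega$ and $a+R\T(\g-S_U\T\g)$. With biases $(b_\omega,\beta)$, its noise-free accelerometer output is
\begin{equation}
a+b_a+R\T f_{U,\beta}. \label{eq:alias}
\end{equation}
We call this trajectory the \emph{alias} $(U,\beta)$. The true trajectory is the alias $(I,b_a)$. The following condition says that every alias with $U\ne I$ is regularly contradicted, either by a landmark or by the accelerometer.

\begin{assum}\label{as:3}
There are $\tau,\mu>0$ such that the following holds for all $t\ge0$, $U\in\Gamma\setminus\{I\}$ and $\beta\in\B$. If $U\in\Gamma(\V(s))$ for all $s\in[t,t+\tau]$, then $\max_{s\in[t,t+\tau]}|f_{U,\beta}(s)|\ge\mu$.
\end{assum}

A \emph{labeling} $\ell$ of a scan assigns to each return a landmark of its class. Its \emph{residual} is
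\begin{equation}
\min_{Z'\in SE(3)}\Big(\sum_y|Z'y-p_{\ell(y)}|^2\Big)^{1/2}. \label{eq:res}
\end{equation}
For noise-free scans, the residual does not depend on the pose and so takes finitely many values. Let $\rho$ be the least positive one, with $\rho=1$ if there is none. A \emph{fix} is a minimizer in \eqref{eq:res} for a labeling whose residual is at most $\rho/2$. The set of fixes at time $t$ is denoted by $\mathcal C(t)$. Poses are compared with the right-invariant metric
\begin{equation*}
d(Z_1,Z_2)=\max_{1\le i\le n}|Z_1^{-1}p_i-Z_2^{-1}p_i| .
\end{equation*}

\begin{lem}\label{lem:fix}
There are $L\ge1$ and $c_0,\bar\varepsilon>0$, depending only on the map, with the following properties.
\begin{enumerate}
\item $d(TZ_1,TZ_2)\le L\,d(Z_1,Z_2)$ for all $T\in\Gamma$.
\item If Assumption~\ref{as:1} holds and $\varepsilon\le\bar\varepsilon$, then the true labeling has a unique fix $Z^*=(R^*,p^*)$, which is piecewise continuous in $t$, and
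\[\mathcal C(t)=\{UZ^*(t):U\in\Gamma(\V(t))\}.\]
The labeling of $UZ^*$ assigns to $y_i$ the landmark to which $U$ carries $i$.
\item Under the same conditions,
\[d(Z^*,Z)+\|R^*-R\|+\frac{|p^*-p|}{1+|p|}\le c_0\varepsilon .\]
\end{enumerate}
\end{lem}
See Appendix~\ref{app:fix} for the proof. Let $\sigma$ be the least distance between distinct elements of $\{TU:T,U\in\Gamma\}$, with $\sigma=1$ if $\Gamma=\{I\}$. Set $r=\sigma/(6L)$, and decrease $\bar\varepsilon$ so that
\begin{equation}
c_0\bar\varepsilon\le\min\{1/4,\ r/(2L)\}. \label{eq:eps}
\end{equation}

\subsection{Hybrid Observer Design}
The observer state consists of
\begin{itemize}
\item $N\in\R^{3\times3}$ and $\hat p,\hat v,\hat b_\omega,\hat b_a\in\R^3$;
\item two filter states $\Phi_p,\Phi_v\in\R^{3\times3}$;
\item a pose memory $Z_m\in SE(3)$;
\item a positive semi-definite matrix $W\in\R^{7\times7}$, landmark weights $w\in[0,1]^n$, and a gap $\delta>0$.
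\end{itemize}
The attitude estimate $\hat R$ is a rotation nearest to $N$ in the Frobenius norm. Choose positive $k_R,k_\omega,k_p,k_v,k_a,\lambda$ such that the roots of $s^2+k_ps+k_v$ have real parts less than $-\lambda$. These numbers and the initial values of $\Phi_p,\Phi_v,\delta$ are the \emph{design parameters}.

Let $Z_y=(R_y,p_y)$ be a fix nearest to $Z_m$, and let $\Delta_p=p_y-\hat p$. The observer flows when $d(Z_m,Z_y)<r$ and $w_j>1/2$ for every landmark $j$ used by the labeling of $Z_y$. The flow is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot N&=R_y(\omega_y-\hat b_\omega)^\times+k_R(R_y-N),\\
\dot{\hat b}_\omega&=k_\omega\psi(R_y\T N),\qquad \dot{\hat b}_a=-k_a\Phi_p\T\Delta_p,\\
\dot{\hat p}&=\hat v+k_p\Delta_p-\Phi_p\dot{\hat b}_a,\\
\dot{\hat v}&=\g+R_y(a_y-\hat b_a)+k_v\Delta_p-\Phi_v\dot{\hat b}_a,\\
\dot\Phi_p&=\Phi_v-k_p\Phi_p,\qquad \dot\Phi_v=R_y-k_v\Phi_p,\\
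\dot W&=-2\lambda W+\Psi\T\Psi,\qquad \dot w=-\lambda w,\\
\dot\delta&=-\lambda\delta/2,\qquad \dot Z_m=0,
\end{aligned}
\end{equation}
where
\begin{equation*}
\Psi=\big[\,\Delta_p-\Phi_p\hat b_a+\g/k_v,\ \ \Phi_p,\ \ -I_3/k_v\,\big]\in\R^{3\times7}.
\end{equation*}

Otherwise the observer jumps. For $T\in\Gamma$, put $\theta_{T,\beta}=[1,\ \beta\T,\ \g\T S_T]\T$ and define the cost
\begin{equation}\label{eq:cost}
\begin{aligned}
\Upsilon(T)={}&\inf_{\beta\in\B}\big(\theta_{T,\beta}\T W\theta_{T,\beta}\big)^{1/2}\\
&+\max\{w_j:T\text{ carries $j$ to no landmark}\},
\end{aligned}
\end{equation}
with $\max\emptyset=0$. The first term tests $T$ against the accelerometer, and the second tests it against recently seen landmarks. Over the transformation set
\[\mathbb Q=\{T\in\Gamma:d(TZ_m,\mathcal C(t))\le\sigma/2\},\]
select any
\begin{equation}
T\in\arg\min_{T'\in\mathbb Q}\big(\Upsilon(T')+\delta\,\mathbf 1_{T'\ne I}\big). \label{eq:sel}
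\end{equation}
With $S=S_T$ and $\Lambda=\mathrm{blkdiag}(1,I_3,S)$, the jump map is
\begin{equation}\label{eq:jump}
\begin{aligned}
\hat p^+&=T\hat p+(\g-S\g)/k_v,\\
\hat v^+&=S\hat v+k_p(\g-S\g)/k_v,\\
(N,\Phi_p,\Phi_v)^+&=(SN,S\Phi_p,S\Phi_v),\quad W^+=\Lambda W\Lambda\T,\\
Z_m^+&=\text{the fix nearest to }TZ_m .
\end{aligned}
\end{equation}
We set $w_j^+=1$ if $j$ is used by the labeling of $Z_m^+$. For the other indices, $w_j^+=w_i$ if $T$ carries some $i$ to $j$, and $w_j^+=0$ if not. The bias estimates and $\delta$ do not change.

A jump with $T\ne I$ is called a \emph{reset}. Jumps with $T=I$ only refresh $Z_m$ and $w$, and leave all estimates unchanged.

The only restriction on the initial state is $d(Z_m,\mathcal C(0))<r$, which can be enforced from the first scan. The \emph{standard initialization} from a guess $(\hat R_0,\hat p_0,\hat v_0,\hat b_{\omega0},\hat b_{a0})$ takes $N=\hat R_0$, $W=0$, $w=0$, and $Z_m$ a fix nearest to $(\hat R_0,\hat p_0)$.

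\begin{prop}\label{prop:wp}
Suppose that Assumption~\ref{as:1} holds and $\varepsilon\le\bar\varepsilon$. Then every solution is defined for all $t\ge0$. It has at most one jump at any instant, finitely many in any bounded interval, and at least one in every interval $(t,t+t_\lambda]$, where $t_\lambda=\lambda^{-1}\ln2$. Moreover,
\[Z_y(t)=F(t)Z^*(t),\qquad F(t)\in\Gamma(\V(t)),\]
where $F$ is constant during flows. At a jump, $F^+=TF$ and $\mathbb Q=\{T\in\Gamma:TF\in\Gamma(\V(t))\}$. In particular, $F^{-1}\in\mathbb Q$.
\end{prop}
See Appendix~\ref{app:wp} for the proof. We call $F$ the \emph{frame}. It is unknown to the observer, and the current labeling is correct exactly when $F=I$.

\subsection{Closed-Loop System}
Let $\bar\Phi_p=S_F\T\Phi_p$, $\bar\Phi_v=S_F\T\Phi_v$, $\eta_p=p^*-p$, and $h_U=(\g-S_U\T\g)/k_v$. Define $\Xi=R-S_F\T N$ and $\xi=(\xi_p,\xi_v)$ by
\begin{equation}\label{eq:xi}
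\begin{aligned}
\xi_p&=p-F^{-1}\hat p-\bar\Phi_p\tilde b_a-h_F,\\
\xi_v&=v-S_F\T\hat v-\bar\Phi_v\tilde b_a-k_ph_F .
\end{aligned}
\end{equation}
By \eqref{eq:jump}, a jump adds $h_F-h_{F^+}$ to $F^{-1}\hat p$ and adds $k_p(h_F-h_{F^+})$ to $S_F\T\hat v$. Hence \emph{$\Xi,\xi,\bar\Phi_p,\bar\Phi_v$ are unchanged by jumps}. This is the purpose of the gravity terms in \eqref{eq:jump}.

During flows, $S_F\T R_y=R^*$ and
\begin{equation}
S_F\T\Delta_p=\xi_p+\eta_p+\bar\Phi_p\tilde b_a+h_F . \label{eq:inn}
\end{equation}
Substitution in \eqref{eq:flow} gives
\begin{align}
&\begin{cases}
\dot\Xi=-k_R\Xi+R^*\tilde b_\omega^\times+u_1,\\
\dot{\tilde b}_\omega=-k_\omega\psi(R^{*\top}\Xi)+u_2,
\end{cases}\label{eq:att}\\
&\begin{cases}
\dot\xi_p=\xi_v-k_p(\xi_p+\eta_p),\\
\dot\xi_v=-k_v(\xi_p+\eta_p)+(R-R^*)a-R^*\eta_a,
\end{cases}\label{eq:tr}\\
&\ \ \dot{\tilde b}_a=-k_a\bar\Phi_p\T(\bar\Phi_p\tilde b_a+\xi_p+\eta_p+h_F),\label{eq:ba}
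\end{align}
where $u_1=(R-R^*)(\omega^\times+k_RI_3)-R^*\eta_\omega^\times$ and $u_2=k_\omega\psi(R^{*\top}R)$. The frame does not appear in \eqref{eq:att} or \eqref{eq:tr}.

The costs have a similar property. For $U\in\Gamma$ and $\beta\in\B$, let
\begin{equation*}
J_U(t,\beta)=\theta\T W\theta,\qquad \theta=[1,\ \beta\T,\ (S_FS_U\T\g)\T]\T .
\end{equation*}
If $U=TF$, then $\theta=\theta_{T,\beta}$, so the first term of $\Upsilon(T)$ is $\inf_{\beta\in\B}J_U(t,\beta)^{1/2}$. At jumps $\theta^+=\Lambda\theta$, so $J_U$ is unchanged. During flows, \eqref{eq:inn} gives $S_F\T\Psi\theta=\xi_p+\eta_p+z_{U,\beta}$, where $z_{U,\beta}=\bar\Phi_p(\beta-b_a)+h_U$. Thus, for almost all $t$,
\begin{gather}
\dot J_U=-2\lambda J_U+|\xi_p+\eta_p+z_{U,\beta}|^2,\label{eq:J}\\
\ddot z_{U,\beta}+k_p\dot z_{U,\beta}+k_vz_{U,\beta}=f_{U,\beta}+(R^*-R)(\beta-b_a).\label{eq:z}
\end{gather}
The single matrix $W$ therefore accumulates the filtered discrepancy \eqref{eq:f} of every alias, whichever frames the observer has used.

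\section{Stability and Necessity}\label{sec:main}
Let $m_0$ be the initial value of
\begin{multline*}
\|R-N\|+|p-\hat p|+|v-\hat v|+|\tilde b_\omega|+|\tilde b_a|\\
+d(Z_m,Z)+\max_jw_j+(1+|b_a|)\|W\|^{1/2}.
\end{multline*}
For the standard initialization from a guess with error $E_0$, we have $d(Z_m,Z)\le d(Z^*,Z)+2d((\hat R_0,\hat p_0),Z)$. Under Assumption~\ref{as:2}, this yields
\begin{equation}
m_0\le C\,(E_0+\varepsilon(0)), \label{eq:m0}
\end{equation}
with $C$ depending only on the map and $\varrho$.

The rate $\alpha>0$ in the statements below is fixed in Appendix~\ref{app:est}. It depends only on $\varrho$ and the design parameters. Define
\begin{equation}
m(t)=e^{-\alpha t}m_0+\sup_{0\le s\le t}e^{-\alpha(t-s)}\nu(s). \label{eq:m}
\end{equation}

\subsection{Convergence Without Excitation}
\begin{thm}\label{thm:1}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and that there is no noise. Then every solution of the observer has finitely many resets. There are $U\in\Gamma$ and $\beta\in\B$, depending on the solution, such that
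\begin{equation*}
(\hat R,\hat p,\hat v,\hat b_\omega,\hat b_a)-(S_UR,Up,S_Uv,b_\omega,\beta)=O(e^{-\alpha t}).
\end{equation*}
Moreover, $U\in\Gamma(\V(t))$ for all large $t$, and $f_{U,\beta}(t)=O(e^{-\alpha t})$. In particular, if no pair with $U\ne I$ has these last two properties, then $E(t)=O(e^{-\alpha t})$.
\end{thm}
\begin{proof}See Appendix~\ref{app:t1}.\end{proof}

\subsection{Uniform Global Exponential Stability}
\begin{thm}\label{thm:2}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and that $\varepsilon(t)\le\bar\varepsilon$ for all $t$. There are $\kappa,\bar m>0$, depending only on the map, $\g$, the design parameters and $\varrho,\tau,\mu$, such that every solution satisfies
\begin{equation}
E(t)\le\kappa\Big(e^{-\alpha t}m_0+\sup_{0\le s\le t}e^{-\alpha(t-s)}\nu(s)\Big) \label{eq:main}
\end{equation}
for all $t\ge0$. Whenever $m(t)<\bar m$, every return is correctly labeled and no reset occurs at time $t$.
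\end{thm}
\begin{proof}See Appendix~\ref{app:t2}.\end{proof}

Without noise and with the standard initialization, \eqref{eq:m0} and \eqref{eq:main} give $E(t)\le\kappa Ce^{-\alpha t}E_0$ for every guess. The labels are then correct for all $t>\alpha^{-1}\ln(m_0/\bar m)$. Neither the observer nor the rate $\alpha$ depends on $\tau$ or $\mu$.

\begin{rem}
For labeled landmarks, $\Gamma=\{I\}$ and Assumption~\ref{as:3} is void. Theorem~\ref{thm:2} then applies under the hypotheses of \cite[Theorem 5]{WT}. It gives constants that are independent of the initial estimates, allows noise, and needs no bound on $\dot\omega$. In this special case, noise-free global exponential convergence also follows from \cite{SC}, so the advance lies in the case $\Gamma\neq\{I\}$. We note that the bias-free results \cite[Theorems 1 and 2]{WT} do not need Assumption~\ref{as:2}.
\end{rem}

\subsection{Necessity of the Condition}
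\begin{defn}\label{def:obs}
An \emph{observer} is any deterministic causal rule which, started at a time $t_0\ge0$ from a guess, maps the subsequent IMU data and scans to estimates.

It is \emph{exact} if, for every $t_0$ and every motion satisfying Assumptions~\ref{as:1} and~\ref{as:2}, a correct guess and noise-free data give $E\equiv0$.

It is \emph{robust along a given motion} if there are $\zeta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
\begin{equation}
E(t)\le\zeta(E_0,t-t_0)+\gamma(\sup|\eta_a|) \label{eq:rob}
\end{equation}
for all $t\ge t_0\ge0$, all guesses (with error $E_0$) and all bounded $\eta_a$, the other noises being zero.
\end{defn}
No restriction is placed on memory or computation. Exactness excludes rules that have one particular trajectory built into them.

\begin{thm}\label{thm:3}
Consider a motion satisfying Assumptions~\ref{as:1} and~\ref{as:2}. An exact observer that is robust along this motion exists if and only if Assumption~\ref{as:3} holds. In that case, \eqref{eq:flow}--\eqref{eq:jump} with the standard initialization is such an observer.
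\end{thm}
\begin{proof}See Appendix~\ref{app:t3}.\end{proof}

\section{Examples}\label{sec:ex}
Let $G=\Gamma(\{1,\dots,n\})$ be the finite group of symmetries of the whole map.

\begin{cor}\label{cor}
Suppose that, for some $\tau_0$, every landmark is visible at some time in every interval of length $\tau_0$.
\begin{enumerate}
\item For $\B=\{0\}$, Assumption~\ref{as:3} holds if and only if $S_U\g\ne\g$ for all $U\in G\setminus\{I\}$.
\item For $\B=\R^3$, it holds if and only if there are $\tau,\mu>0$ such that, for all $U\in G\setminus\{I\}$, the values of $R\T(\g-S_U\T\g)$ on each interval of length $\tau$ form a set of diameter at least $\mu$.
\item For $\B=\{\beta:|\beta|\le\bar b\}$, it holds whatever the attitude trajectory, provided that $2\bar b<|\g-S_U\g|$ for all $U\in G\setminus\{I\}$.
\end{enumerate}
\end{cor}
\begin{proof}
Assumption~\ref{as:3} is preserved when $\tau$ increases, so take $\tau\ge\tau_0$. It then concerns exactly the elements of $G\setminus\{I\}$. Since $|f_{U,\beta}|=|R\T(\g-S_U\T\g)-(b_a-\beta)|$, items 1) and 3) follow. For item 2), the radius of the smallest ball containing a set lies between half its diameter and its diameter.
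\end{proof}

Consider four identical landmarks at the corners of a square, all visible. Each scan has eight fixes. If the square is horizontal, a quarter turn fixes $\g$, and no exact robust observer exists for any motion. Suppose instead that the square is on a wall, with one side at an angle $\pi/8$ to the vertical. Then $|\g-S_U\g|\ge2|\g|\sin(\pi/8)$ for all seven nontrivial symmetries. Theorem~\ref{thm:2} thus applies to every motion satisfying Assumption~\ref{as:2}, including rest, as soon as $|b_a|$ is known to be at most some $\bar b<|\g|\sin(\pi/8)\approx3.75\ \mathrm{m/s^2}$.

The attitude loop of the observers in \cite{WT} does not use the accelerometer. If they are given labels permuted by a symmetry $U$, their attitude estimate converges to $S_UR$. Choosing the labels that best fit the scan does not prevent this, since all eight labelings fit exactly.

\begin{rem}
If all distances between landmarks are different, then $\Gamma=\{I\}$. For a nearly symmetric map, however, $\rho$ and hence $\bar\varepsilon$ are very small. One can then design the observer for an exactly symmetric nominal map and count the displacements of the landmarks as part of $\eta_i$. Theorem~\ref{thm:2} applies with the noise margin of the nominal map, provided that Assumption~\ref{as:3} holds for that map.
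\end{rem}

\section{Conclusions}
For bounded motions with three non-collinear landmarks always in view, known data association can be replaced by Assumption~\ref{as:3}. No weaker condition admits an exact and robust observer. Under it, a hybrid observer with $n+O(1)$ states estimates the navigation state and both IMU biases with uniform global exponential stability. The results are theoretical, and no experiments are reported. They require continuously available scans, no false detections, and landmark noise below $\bar\varepsilon$. Each jump involves a search over $\Gamma$, which can be large. Sampled scans and false detections are natural next steps.

\appendix
Unless stated otherwise, $C$ and $c$ are positive constants that may change from line to line and depend only on the map, $\g$, the design parameters and $\varrho$.

\subsection{Proof of Lemma~\ref{lem:fix}}\label{app:fix}
Let $q_1,q_2,q_3$ be non-collinear landmarks, let $U\in SE(3)$, and put $D=\max_k|Uq_k-q_k|$. The matrix $S_U-I_3$ maps $x_1=q_2-q_1$ and $x_2=q_3-q_1$ to vectors of norm at most $2D$. It maps $x_1\times x_2$ to $S_Ux_1\times S_Ux_2-x_1\times x_2$, which has norm at most $2D(|x_1|+|x_2|)$. The vectors $x_1,x_2,x_1\times x_2$ form a basis, and $Ux-x=(S_U-I_3)(x-q_1)+Uq_1-q_1$. Hence, for all $x\in\R^3$,
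\begin{equation}
\|S_U-I_3\|+\frac{|Ux-x|}{1+|x|}\le CD, \label{eq:rig}
\end{equation}
where $C$ depends only on the map. With $U=Z_1Z_2^{-1}$, we have
\begin{align*}
d(Z_1,Z_2)&=\max_i|Up_i-p_i|,\\
d(TZ_1,TZ_2)&=\max_i|UT^{-1}p_i-T^{-1}p_i|.
\end{align*}
So \eqref{eq:rig} shows that $d$ is a metric, and it gives item 1) because $\Gamma$ is finite.

The noise changes each residual by at most $\varepsilon$. If $\varepsilon<\rho/2$, the labelings with residual at most $\rho/2$ are therefore those whose noise-free residual is zero. These are exactly the labelings induced by the elements $U\in\Gamma(\V)$. The sum in \eqref{eq:res} for the pose $UZ'$ and the labeling induced by $U$ equals the sum for $Z'$ and the true labeling. It remains to study the latter.

Write $Z'=U'Z$. Then $U'$ is a least-squares rigid fit of the points $p_i+R\eta_i$ to the points $p_i$, $i\in\V$. By \cite{horn}, its translation matches the centroids, and its unit quaternion is any top eigenvector of a symmetric $4\times4$ matrix that depends continuously on the points. For zero noise, the minimizer is unique by \eqref{eq:rig}, so the top eigenvalue is simple. It stays simple for small noise, and the minimizer is then unique and continuous in $(R\eta_i)_{i\in\V}$. There are finitely many sets $\V$, so one threshold $\bar\varepsilon<\rho/2$ serves for all of them. This proves item 2).

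Finally, write $Z^*=U^*Z$. The true labeling has residual at most $\varepsilon$, and $Z^*y_i=U^*p_i+R^*\eta_i$. Thus $|U^*p_i-p_i|\le2\varepsilon$ for $i\in\V$, and \eqref{eq:rig} gives item 3).

\subsection{Proof of Proposition~\ref{prop:wp}}\label{app:wp}
Initially, $d(Z_m,FZ^*)<r$ for some $F\in\Gamma(\V(0))$. Suppose that this inequality holds, with a fixed $F\in\Gamma$, just before a time $t$. By \eqref{eq:eps}, $Z^*$ stays within $r/(2L)$ of the continuous signal $Z$, so any discontinuity of $FZ^*$ has size at most $r$. Hence $d(Z_m,FZ^*(t))\le2r$ before a possible jump at $t$. For $T,U\in\Gamma$ with $U\ne TF$, Lemma~\ref{lem:fix} and right invariance give
\begin{equation*}
d(TZ_m,TFZ^*(t))\le\tfrac{\sigma}{3},\qquad d(TZ_m,UZ^*(t))\ge\tfrac{2\sigma}{3}.
\end{equation*}
Consequently, $T\in\mathbb Q$ if and only if $TF\in\Gamma(\V(t))$, and the fix nearest to $TZ_m$ is then $TFZ^*(t)$. In particular, $F^{-1}\in\mathbb Q$.

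If the flow condition holds at $t$, then $I\in\mathbb Q$ and $Z_y=FZ^*$. Otherwise a jump is possible, after which $Z_m=TFZ^*(t)$ and the flow condition holds. In both cases, the flow condition persists on a right neighborhood of $t$, by right continuity.

Jump times cannot increase to a finite limit $t^*$. Just before $t^*$, the set $\V$ is constant and $Z^*$ has a limit. After a jump close enough to $t^*$, the distance $d(Z_m,FZ^*)$ therefore stays below $r$, and the refreshed weights stay above $1/2$, until $t^*$.

There is no finite escape time. The equations for $\Phi_p,\Phi_v$ are linear. Given their solution, those for $N,\hat p,\hat v,\hat b_\omega,\hat b_a$ are affine with locally bounded coefficients, and then so is the equation for $W$.

Lastly, a flow of duration $t_\lambda$ brings all weights to at most $1/2$, which forces a jump.

\subsection{Estimates for the Filters and the Costs}\label{app:est}
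\begin{lem}\label{lem:filt}
For each $l>0$ there is $c_l>0$, depending only on $l,k_p,k_v$, with the following property. Suppose that $\dot z$ is absolutely continuous, $u$ is a constant vector, and $|\ddot z+k_p\dot z+k_vz-u|\le|u|/2$ almost everywhere on an interval of length $l$. Then $\|z\|_{L^2}\ge c_l|u|$ on that interval.
\end{lem}
\begin{proof}
Let $\phi\ge0$ be smooth, supported inside the interval, with integral one. Integrating by parts,
\begin{equation*}
\frac{|u|}{2}\le\Big|\int\phi\,(\ddot z+k_p\dot z+k_vz)\Big|=\Big|\int(\ddot\phi-k_p\dot\phi+k_v\phi)z\Big| .
\end{equation*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:est}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $\varepsilon\le\bar\varepsilon$. There is $\alpha\in(0,\lambda/7)$, depending only on $\varrho$ and the design parameters, such that:
\begin{enumerate}
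\item $\|\bar\Phi_p\|+\|\bar\Phi_v\|\le C$, and $\int_t^{t+1}\bar\Phi_p\T\bar\Phi_p\succeq cI_3$ for all $t$.
\item The system $\dot x=-k_a\bar\Phi_p\T\bar\Phi_px$ is uniformly exponentially stable with a rate greater than $\alpha$.
\item $\|\Xi\|+|\tilde b_\omega|+|\xi|+|\eta_p|\le Cm(t)$.
\item Before each jump, $\Upsilon^*:=\Upsilon(F^{-1})\le Cm(t)$. Without noise, $\Upsilon^*\le Cm_0e^{-\lambda t}$.
\end{enumerate}
\end{lem}
\begin{proof}
The pair $(\bar\Phi_p,\bar\Phi_v)$ solves a Hurwitz linear system with the bounded input $R^*$, so it is bounded. For a unit vector $x$, the function $z=\bar\Phi_px$ satisfies $\ddot z+k_p\dot z+k_vz=R^*x$. Let $l=\min\{1,1/(4\varrho)\}$. By \eqref{eq:eps}, $|R^*(s)x-R(t)x|\le1/4+\varrho l\le1/2$ for $s\in[t,t+l]$. Lemma~\ref{lem:filt} gives item 1).

For item 2), we use the classical persistent excitation argument. Let $A=\int_t^{t+1}|\bar\Phi_px|^2$ along a solution. Then $|x(s)-x(t)|\le C\sqrt A$ on $[t,t+1]$, so item 1) gives $|x(t)|\le C\sqrt A$. Hence
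\[|x(t+1)|^2=|x(t)|^2-2k_aA\le(1-c)|x(t)|^2 .\]
Since $|x|$ is nonincreasing, the system is uniformly exponentially stable.

Next consider \eqref{eq:att} with $u_1=0$ and $u_2=0$. The derivative of $V_0=\frac12\|\Xi\|^2+|\tilde b_\omega|^2/k_\omega$ is $-k_R\|\Xi\|^2$. Since $\|R^*-R\|\le1/4$, we have $\langle R^*\tilde b_\omega^\times,R\tilde b_\omega^\times\rangle\ge\frac32|\tilde b_\omega|^2$. Using $|\omega|\le\varrho$, we get
\begin{align*}
\frac{d}{dt}\langle\Xi,R\tilde b_\omega^\times\rangle&\ge\tfrac32|\tilde b_\omega|^2-C\|\Xi\||\tilde b_\omega|-C\|\Xi\|^2\\
&\ge|\tilde b_\omega|^2-C\|\Xi\|^2 .
\end{align*}
For a small constant $\chi>0$, the function $V_0-\chi\langle\Xi,R\tilde b_\omega^\times\rangle$ is thus a strict quadratic Lyapunov function. Choose $\alpha$ smaller than the resulting decay rate, the rate found for item 2), and $\lambda/7$. All three depend only on $\varrho$ and the design parameters. The unforced system \eqref{eq:tr} decays at a rate $\lambda'>\lambda$.

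From \eqref{eq:m},
\begin{equation}
\nu(s)\le m(s)\le e^{\alpha(t-s)}m(t),\qquad 0\le s\le t. \label{eq:mm}
\end{equation}
By variation of constants, a linear system with decay rate greater than $\alpha$, initial state at most $Cm_0$ and input at most $Cm$ has state at most $Cm$. By Lemma~\ref{lem:fix}, $\eta_p$ and the inputs of \eqref{eq:att} and \eqref{eq:tr} are at most $C\nu$.

If the initial frame is $I$, the initial values of $\Xi$ and $\xi$ are at most $Cm_0$. Otherwise they are at most $C(1+m_0)$, but then
\begin{equation}
m_0\ge d(Z_m,Z)\ge\sigma-r-c_0\bar\varepsilon\ge\sigma/2, \label{eq:far}
\end{equation}
so the same bound holds. This proves item 3).

For item 4), note that $z_{I,b_a}=0$ and $J_I(0,b_a)\le Cm_0^2$. By \eqref{eq:J}, item 3) and \eqref{eq:mm}, $J_I(t,b_a)\le Cm(t)^2$. Without noise, $|\xi|\le Cm_0e^{-\lambda't}$, so $J_I(t,b_a)\le Cm_0^2e^{-2\lambda t}$.

The second term of $\Upsilon(F^{-1})$ is the largest weight $w_j$ for which $F^{-1}$ carries $j$ to no landmark. It decays at rate $\lambda$ during flows, and we claim that it does not increase at jumps. An index whose weight is refreshed to one is carried by $(F^+)^{-1}$ to a visible landmark, so it does not contribute. If a weight is moved from $i$ to $j$, then $(F^+)^{-1}p_j=F^{-1}p_i$ and the classes agree, so $j$ contributes after the jump only if $i$ did before. The second term is therefore at most $m_0e^{-\lambda t}$.
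\end{proof}

Since $F^{-1}\in\mathbb Q$, the transformation $T$ selected in \eqref{eq:sel} satisfies
\begin{align}
\Upsilon(T)&\le\Upsilon^*+\delta&&\text{at every jump},\label{eq:a}\\
\Upsilon(T)&\le\Upsilon^*&&\text{at every reset},\label{eq:b}\\
\Upsilon(I)&\ge\delta&&\text{at every reset with }I\in\mathbb Q.\label{eq:c}
\end{align}
The next lemma shows that resets of low cost lose no recent sighting.

\begin{lem}\label{lem:mem}
In the setting of Proposition~\ref{prop:wp}, let $0\le s\le t$. Suppose that every reset at a time $s'\in(s,t]$ has $\Upsilon(T)<\frac12e^{-\lambda(s'-s)}$. Then $F(t)\in\Gamma(\V(s))$.
\end{lem}
\begin{proof}
Fix $i\in\V(s)$. We show that, for $s'\in[s,t]$, the frame $F(s')$ carries $i$ to a landmark $j$ with $w_j(s')\ge\frac12e^{-\lambda(s'-s)}$. This holds at $s'=s$ by the flow condition, and it is preserved by flows and by jumps with $T=I$. At a reset, $w_j>\Upsilon(T)$, so \eqref{eq:cost} forces $T$ to carry $j$ to a landmark $j'$. Then $F^+$ carries $i$ to $j'$, and $w_{j'}^+\ge w_j$.
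\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:t1}
In this proof, constants may also depend on the solution. We have $R^*=R$, $\eta_p=0$, $|\xi|\le Ce^{-\lambda t}$, and $\Upsilon^*\le Ke^{-\lambda t}$ for some $K$.

\emph{The resets stop.} Choose $t_1$ with $Ke^{-\lambda t_1}<1/2$. By \eqref{eq:b} and Lemma~\ref{lem:mem},
\begin{equation}
F(t)\in\Gamma(\V(s))\qquad\text{for all }t_1\le s\le t. \label{eq:keep}
\end{equation}
Suppose that there are infinitely many resets. Since $\Gamma$ is finite, some frame $U$ is entered by resets at arbitrarily large times. By \eqref{eq:keep}, $U\in\Gamma(\V(s))$ for all $s\ge t_1$.

By \eqref{eq:J}, the function $e^{2\lambda t}\inf_{\beta\in\B}J_U(t,\beta)$ is nondecreasing. By \eqref{eq:b}, it is at most $K^2$ at those reset times, and hence at all times. Consider a jump at a large time $t$, with frame $U$ before the jump. Then $I\in\mathbb Q$ and
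\[\Upsilon(I)\le Ke^{-\lambda t}<\delta(0)e^{-\lambda t/2}=\delta(t).\]
By \eqref{eq:c}, this jump is not a reset. So $U$ is eventually never left, which is a contradiction.

\emph{The limiting bias.} Let $U$ now denote the final frame. By Proposition~\ref{prop:wp}, $U\in\Gamma(\V(t))$ for large $t$. At all late jumps, \eqref{eq:a} gives $\inf_{\beta\in\B}J_U(t,\beta)\le Ce^{-\lambda t}$. For each large integer $k$, apply this at a jump in $(k+2,k+2+t_\lambda]$. By \eqref{eq:J}, there is $\beta_k\in\B$ with
\[\|z_{U,\beta_k}\|_{L^2[k,k+2]}\le Ce^{-\lambda k/2}.\]
Now $z_{U,\beta_{k+1}}-z_{U,\beta_k}=\bar\Phi_p(\beta_{k+1}-\beta_k)$. Item 1) of Lemma~\ref{lem:est}, applied on $[k+1,k+2]$, gives $|\beta_{k+1}-\beta_k|\le Ce^{-\lambda k/2}$. Thus $\beta_k$ converges to some $\beta\in\B$, with $|\beta_k-\beta|\le Ce^{-\lambda k/2}$. Consequently, $z=z_{U,\beta}$ satisfies $\|z\|_{L^2[t,t+1]}\le Ce^{-\lambda t/2}$.

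\emph{Pointwise decay.} The function $f_{U,\beta}$ is bounded and Lipschitz, so $\ddot z$ is Lipschitz by \eqref{eq:z}. Taylor's formula and the equivalence of norms on quadratic polynomials give, for $0<l\le1$,
\begin{equation*}
|z(t)|+l|\dot z(t)|+l^2|\ddot z(t)|\le C\big(l^{-1/2}\|z\|_{L^2[t,t+l]}+l^3\big).
\end{equation*}
With $l=e^{-\lambda t/7}$, the right side is at most $Cl^3$. Hence $z,\dot z,\ddot z$, and therefore $f_{U,\beta}$, are $O(e^{-\lambda t/7})$.

For large $t$, equations \eqref{eq:xi} and \eqref{eq:ba} read
\begin{align*}
\dot{\hat b}_a&=-k_a\bar\Phi_p\T\big(\bar\Phi_p(\hat b_a-\beta)+\xi_p+z\big),\\
p-U^{-1}\hat p&=\xi_p+\bar\Phi_p(\hat b_a-\beta)+z,\\
v-S_U\T\hat v&=\xi_v+\bar\Phi_v(\hat b_a-\beta)+\dot z+k_pz .
\end{align*}
By item 2) of Lemma~\ref{lem:est}, $\hat b_a-\beta=O(e^{-\alpha t})$, and the position and velocity estimates follow. Item 3) covers $\tilde b_\omega$ and also the attitude, because $\|\hat R-S_UR\|\le2\|N-S_UR\|=2\|\Xi\|$. Finally, if $U=I$, then $|f_{U,\beta}|=|\beta-b_a|$, which forces $\beta=b_a$.

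\subsection{Proof of Theorem~\ref{thm:2}}\label{app:t2}
In this proof, constants may also depend on $\tau$ and $\mu$. The aim is to show that the frame can be wrong only when $m$ is bounded away from zero.

\emph{Step 1: If $F(t)\ne I$, then $\delta(t)\le Cm(t)$.} If the initial frame is not $I$, then $\delta(0)\le Cm(0)$ by \eqref{eq:far}. Otherwise, let $s\le t$ be the time of the first reset. Just before it, $F=I\in\mathbb Q$, so \eqref{eq:c} gives $\delta(s)\le\Upsilon^*\le Cm(s)$. In both cases the inequality persists at later times, by \eqref{eq:mm} and $\alpha<\lambda/2$.

\emph{Step 2: There is $m_1>0$ such that $m(t)\ge m_1$ at every jump time $t\ge\tau+1$ with $F(t)\ne I$.} Let $U=F(t)\ne I$ be the frame after the jump, and suppose that $m(t)<m_1$. By \eqref{eq:a}, Lemma~\ref{lem:est} and Step 1,
\begin{equation}
\inf_{\beta\in\B}J_U(t,\beta)^{1/2}\le Cm_1. \label{eq:up}
\end{equation}
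By \eqref{eq:mm}, $m\le Cm_1$ on $[t-\tau-1,t]$. So by \eqref{eq:b}, every reset in this interval has cost at most $Cm_1$, which is less than $\frac12e^{-\lambda(\tau+1)}$ if $m_1$ is small. Lemma~\ref{lem:mem} then gives $U\in\Gamma(\V(s))$ for all $s$ in the interval.

Fix any $\beta\in\B$. By Assumption~\ref{as:3}, there is $s_0\in[t-\tau-1,t-1]$ such that $u=f_{U,\beta}(s_0)$ has $|u|\ge\mu$. By \eqref{eq:f},
\[|\beta-b_a|\le|u|+2|\g|\le K|u|,\qquad K=1+2|\g|/\mu .\]
Let $l=\min\{1,1/(4K\varrho)\}$. For $s\in[s_0,s_0+l]$, the right side of \eqref{eq:z} differs from $u$ by $(R^*(s)-R(s_0))(\beta-b_a)$. This vector has norm at most $(c_0\varepsilon(s)+\varrho l)K|u|$. Since $\varepsilon(s)\le Cm_1$, the norm is at most $|u|/2$ if $m_1$ is small.

Lemma~\ref{lem:filt} gives $\|z_{U,\beta}\|_{L^2[s_0,s_0+l]}\ge c_l\mu$. Using \eqref{eq:J} and item 3) of Lemma~\ref{lem:est}, we obtain
\[J_U(t,\beta)^{1/2}\ge e^{-\lambda(\tau+1)}(c_l\mu-Cm_1).\]
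None of the constants depends on $\beta$. For $m_1$ small enough, this contradicts \eqref{eq:up}.

\emph{Step 3: There is $\bar m\in(0,\sigma/2]$ such that $F(t)\ne I$ implies $m(t)\ge\bar m$.} For $t\le\tau+1+t_\lambda$, this follows from Step 1, since $\delta$ is bounded below on that interval. For larger $t$, the last jump time $t'\le t$ satisfies $t'>t-t_\lambda>\tau+1$ and $F(t')=F(t)$. Step 2 and \eqref{eq:mm} give $m(t)\ge e^{-\alpha t_\lambda}m_1$.

At a reset, the frame differs from $I$ before or after the jump. In either case $m(t)\ge\bar m$. For the frame before the jump, let $s\uparrow t$ in \eqref{eq:mm} if $t>0$, and use \eqref{eq:far} if $t=0$. This proves the last assertion of the theorem.

\emph{Step 4: The error bound.} The quantity
\[D_F=|h_F|+\|S_F-I_3\|+|Fp-p|+|S_Fv-v|\]
vanishes when $F=I$, and it is at most $C$ otherwise, by Assumption~\ref{as:2}. By Step 3, $D_F\le Cm$. The input of \eqref{eq:ba} is therefore at most $Cm$, and item 2) of Lemma~\ref{lem:est} gives $|\tilde b_a|\le Cm$. From \eqref{eq:xi},
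\begin{align*}
|p-\hat p|&\le|p-Fp|+|\xi_p+\bar\Phi_p\tilde b_a+h_F|\le Cm,\\
|v-\hat v|&\le|v-S_Fv|+|\xi_v+\bar\Phi_v\tilde b_a+k_ph_F|\le Cm .
\end{align*}
Also,
\[\|R-\hat R\|\le2\|R-N\|\le2\|S_F-I_3\|+2\|\Xi\|\le Cm .\]
Together with $|\tilde b_\omega|\le Cm$, these inequalities prove \eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:3}}\label{app:t3}
\emph{Sufficiency.} Fix any rule for breaking ties. The proposed observer is time-invariant, and the assumptions are preserved by a forward shift of time. So \eqref{eq:m0} and \eqref{eq:main} give \eqref{eq:rob} for every $t_0$.

For exactness, a correct guess and zero noise give $m\equiv0$. Step 1 of Appendix~\ref{app:t2} does not use Assumption~\ref{as:3}, and $\delta>0$, so $F\equiv I$. Then $D_F\equiv0$, and the estimates of Step 4 give $E\equiv0$.

\emph{Necessity.} Suppose that Assumption~\ref{as:3} fails. For every integer $k\ge1$, it fails with $\tau=k$ and $\mu=1/k$. There are thus $t_k\ge0$, $U_k\in\Gamma\setminus\{I\}$ and $\beta_k\in\B$ such that
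\[U_k\in\Gamma(\V(s)),\qquad|f_{U_k,\beta_k}(s)|<1/k\]
for all $s\in\mathcal I_k=[t_k,t_k+k)$. Passing to a subsequence, we may assume that $U_k=U$ is fixed.

Consider the alias $(U,\beta_k)$. On $\mathcal I_k$, let it see the landmarks to which $U$ carries $\V(s)$. At other times, let it see all landmarks. This is a motion satisfying Assumptions~\ref{as:1} and~\ref{as:2}. By \eqref{eq:alias}, its noise-free data on $\mathcal I_k$ equal the data of the given motion with the accelerometer noise $\eta_a=R\T f_{U,\beta_k}$. Extend this noise by zero, so that $\sup|\eta_a|\le1/k$.

Start an exact observer at $t_k$ from the state of the alias, and feed it these data. By causality and exactness, its estimates equal the alias on $\mathcal I_k$. Its error relative to the given motion therefore satisfies
\[E\ge\|S_U-I_3\|+|Up-p|\ge c_U>0\]
on $\mathcal I_k$, where $c_U=\|S_U-I_3\|$ if $S_U\ne I_3$, and $c_U=|s_U|$ otherwise. On the other hand, $|\beta_k-b_a|\le1+2|\g|$ by \eqref{eq:f}. Together with Assumption~\ref{as:2}, this bounds the initial error by a constant $C$ independent of $k$.

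If the observer were robust along the given motion, \eqref{eq:rob} at time $t_k+k-1$ would give
\[c_U\le\zeta(C,k-1)+\gamma(1/k).\]
The right side tends to zero as $k\to\infty$, which is a contradiction.

\end{document}
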